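\documentclass[11pt,letterpaper,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Rho}{{\pmb\rho}}
\newcommand{\Tau}{{\pmb\tau}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bT}{\mathbb{T}}

\title[On the value of a stopping game]{On the value of a stopping game in continuous time: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Two players choose stopping times $\rho$ and $\tau$ in a finite interval, for a filtration satisfying the usual conditions, and the payoff $U(\rho,\tau)$ is revealed at time $\rho\vee\tau$. Suppose that $U$ is biadmissible and uniformly right continuous along stopping times in expectation, with expectations bounded above. A theorem of Bayraktar and Zhou states that the upper and lower values, for either of two types of non-anticipative strategies, equal the upper and lower values of an associated Dynkin game. We give a short, self-contained proof. The value of the Dynkin game is obtained by repeatedly shortening a deadline for one player, with no use of martingale theory or of Mokobodzki's condition.
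\end{abstract}

\maketitle

\section{Introduction}

Given a filtered probability space $(\Omega,\F,P,(\F_t)_{0\leq t\leq T})$ with set of stopping times $\T$, Bayraktar and Zhou \cite{BZ} study the quantities
$$\inf_{\Rho}\sup_{\tau\in\T}\E[U(\Rho(\tau),\tau)]\quad\text{and}\quad\sup_{\Tau}\inf_{\rho\in\T}\E[U(\rho,\Tau(\rho))].$$
Here $U(\rho,\tau)$ is $\F_{\rho\vee\tau}$-measurable, and $\Rho,\Tau$ range over non-anticipative maps from $\T$ to itself. Their theorem, a continuous-time counterpart of \cite{BZd}, identifies both quantities with the value of a Dynkin game when $U$ is uniformly right continuous along stopping times in expectation. Their proof rests on three results from the general theory of optimal stopping: right continuity in expectation of the payoffs of the Dynkin game \cite{KQR}, a result on strict value functions \cite{KQ}, and the existence of the value of a Dynkin game, obtained in \cite{KQC} from two coupled Snell envelopes. A later variant of Zhou \cite{Z}, for countable $\Omega$ and bounded, uniformly continuous $U$, also quotes the existence of that value.

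This note proves the theorem, under its original hypotheses, without any of these results. Beyond elementary properties of stopping times and conditional expectations, we use only the textbook approximation of an essential infimum by a sequence. The idea is to give the maximizer a deadline. Moving the deadline back to a $\delta$-best response, against any stopping time of the opponent, lowers the upper value of the Dynkin game by at most $\delta$, provided it is left alone where the opponent stops first. If the game had no value, repeating this step would produce decreasing stopping times along which the expected payoff oscillates by a fixed amount. Right continuity forbids this.

Decreasing sequences of best responses, and the device of keeping the previous time where the opponent stops first, come from the work of Hamad\`ene and Zhang \cite{HZ} on nonzero-sum games; see also \cite{HHM} for approximate responses in discrete time. Those papers construct the responses from Snell envelopes and show that their limits form an equilibrium, exact or approximate. Here any nearly optimal response will do, only one player's times are required to decrease, and no optimality of the limit has to be proved. Our passage from the Dynkin game to strategies is that of \cite{BZ}, arranged so that one estimate serves for both types of strategies.

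Section 2 fixes the notation and states the theorem, and Section 3 proves it. Section 4 shows that Mokobodzki's condition, which is assumed in the result quoted from \cite{KQC}, can fail under the hypotheses of the theorem.

\section{The setup and the main result}

Fix $T\in(0,\infty)$ and a filtration $(\F_t)_{0\leq t\leq T}$ satisfying the usual conditions. Relations between random variables are understood almost surely. We write $\T$ for the set of $[0,T]$-valued stopping times, and for $\sigma\in\T$ we put $\E_\sigma=\E[\,\cdot\,|\F_\sigma]$,
$$\T_\sigma=\{\tau\in\T:\tau\geq\sigma\},\qquad\T_{\sigma+}=\{\tau\in\T_\sigma:\tau>\sigma\text{ on }\{\sigma<T\}\}.$$
The following notions are those used in \cite{BZ}.

\begin{definition}
A family $\{U(\rho,\tau):\rho,\tau\in\T\}$ is called biadmissible when each $U(\rho,\tau)$ is bounded and $\F_{\rho\vee\tau}$-measurable, and $U(\rho_1,\tau_1)=U(\rho_2,\tau_2)$ on $\{\rho_1=\rho_2,\ \tau_1=\tau_2\}$. It is called uniformly right continuous along stopping times in expectation (URCE) when, in addition,
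$$M:=\sup_{\rho,\tau\in\T}\E[U(\rho,\tau)]<\infty$$
and, whenever $\sigma_n\searrow\sigma$ in $\T$,
$$\sup_{\rho\in\T}\big|\E[U(\rho,\sigma_n)-U(\rho,\sigma)]\big|\to0,\qquad\sup_{\tau\in\T}\big|\E[U(\sigma_n,\tau)-U(\sigma,\tau)]\big|\to0.$$
\end{definition}

\begin{definition}
The set $\bT^i$ of strategies of Type I consists of the maps $\Rho:\T\to\T$ such that, for all $\sigma_1,\sigma_2\in\T$, almost surely
\begin{equation}\label{typeI}
\Rho(\sigma_1)=\Rho(\sigma_2)\leq\sigma_1\wedge\sigma_2\quad\text{or}\quad\Rho(\sigma_1)\wedge\Rho(\sigma_2)>\sigma_1\wedge\sigma_2.
\end{equation}
For the set $\bT^{ii}$ of strategies of Type II, the requirement is instead
\begin{equation}\label{typeII}
\Rho(\sigma_1)=\Rho(\sigma_2)<\sigma_1\wedge\sigma_2\quad\text{or}\quad\Rho(\sigma_1)\wedge\Rho(\sigma_2)\geq\sigma_1\wedge\sigma_2.
\end{equation}
\end{definition}

Since \eqref{typeI} implies \eqref{typeII}, we have $\bT^i\subset\bT^{ii}$. A biadmissible family $U$ gives rise to four values:
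\begin{align*}
\overline A&=\inf_{\Rho\in\bT^i}\sup_{\tau\in\T}\E[U(\Rho(\tau),\tau)],&\underline A&=\sup_{\Tau\in\bT^i}\inf_{\rho\in\T}\E[U(\rho,\Tau(\rho))],\\
\overline B&=\inf_{\Rho\in\bT^{ii}}\sup_{\tau\in\T}\E[U(\Rho(\tau),\tau)],&\underline B&=\sup_{\Tau\in\bT^{ii}}\inf_{\rho\in\T}\E[U(\rho,\Tau(\rho))].
\end{align*}
The associated Dynkin game is built from
$$V^1(\tau)=\essinf_{\rho\in\T_\tau}\E_\tau[U(\rho,\tau)],\qquad V^2(\rho)=\esssup_{\tau\in\T_\rho}\E_\rho[U(\rho,\tau)].$$
These satisfy $V^1(\sigma)\leq U(\sigma,\sigma)\leq V^2(\sigma)$, with equality throughout for $\sigma=T$. The payoff and the values of the Dynkin game are
\begin{gather*}
R(\rho,\tau)=V^1(\tau)1_{\{\tau\leq\rho\}}+V^2(\rho)1_{\{\tau>\rho\}},\qquad J(\rho,\tau)=\E[R(\rho,\tau)],\\
\overline V=\inf_{\rho\in\T}\sup_{\tau\in\T}J(\rho,\tau),\qquad\underline V=\sup_{\tau\in\T}\inf_{\rho\in\T}J(\rho,\tau).
\end{gather*}

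\begin{theorem}[Bayraktar and Zhou {\cite[Theorem 2.1]{BZ}}]\label{main}
If $U$ is biadmissible and URCE, then
$$\overline A=\underline A=\overline B=\underline B=\overline V=\underline V.$$
\end{theorem}

\begin{remark}
We do not assume a common bound for the random variables $U(\rho,\tau)$. Thus $V^1$ and the six values may equal $-\infty$, and the proof allows for this.
\end{remark}

\section{Proof of Theorem \ref{main}}

In this section $U$ is biadmissible and URCE. We use two standard facts.

First, stopping times can be \emph{pasted at} $\theta\in\T$. That is, if $\sigma_1,\sigma_2\in\T$, $D\in\F_\theta$ and $\sigma_1\wedge\sigma_2\geq\theta$ on $D$, then $\sigma=\sigma_11_D+\sigma_21_{D^c}$ belongs to $\T$. Indeed, $\{\sigma\leq t\}$ agrees with $\{\sigma_1\leq t\}$ on the set $D\cap\{\theta\leq t\}\in\F_t$, and with $\{\sigma_2\leq t\}$ off it.

Second, a nonempty family of random variables that is closed under pairwise minima contains a sequence decreasing to its essential infimum \cite[Proposition VI-1-1]{N}.

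The first lemma is routine; compare \cite[Propositions 1.1 and 1.2]{KQR} and \cite[Lemma 3.2]{BZ}.

\begin{lemma}\label{basic}
For $\tau_1,\tau_2\in\T$ we have $V^1(\tau_1)=V^1(\tau_2)$ on $\{\tau_1=\tau_2\}$. For $\tau\in\T$ and $D\in\F_\tau$,
\begin{equation}\label{inf}
\E[V^1(\tau)1_D]=\inf_{\rho\in\T_\tau}\E[U(\rho,\tau)1_D]=\inf_{\rho\in\T_{\tau+}}\E[U(\rho,\tau)1_D].
\end{equation}
The same statements hold for $V^2$, with suprema over the second argument of $U$.
\end{lemma}

\begin{proof}
Write $V^1(\tau_j)=\essinf_{\rho\in\T}\E_{\tau_j}[U(\rho\vee\tau_j,\tau_j)]$. On the set $\{\tau_1=\tau_2\}\in\F_{\tau_1}\cap\F_{\tau_2}$, neither the integrand nor the conditional expectation operator depends on $j$. This proves the first claim.

The family $\{\E_\tau[U(\rho,\tau)]:\rho\in\T_\tau\}$ is closed under pairwise minima, by pasting at $\tau$. Monotone convergence therefore gives the first equality in \eqref{inf}. For the second, let $\rho\in\T_\tau$ and $\rho_n=(\rho+1/n)\wedge T\in\T_{\tau+}$. Applying URCE to $\rho_n1_D+\rho1_{D^c}\searrow\rho$ gives $\E[U(\rho_n,\tau)1_D]\to\E[U(\rho,\tau)1_D]$. The proof for $V^2$ is symmetric.
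\end{proof}

The first claim lets us compute $V^1$, $V^2$ and $R$ event by event, which we do without further comment. In particular,
\begin{equation}\label{order}
V^1(\rho\wedge\tau)\leq R(\rho,\tau)\leq V^2(\rho\wedge\tau).
\end{equation}
The lemma also gives $\E[V^2(\sigma)]\leq M$. As $V^2(\sigma)\geq U(\sigma,\sigma)$, each $V^2(\sigma)$ is integrable. Hence $V^1(\sigma)$ and $R(\rho,\tau)$ have integrable positive parts, and $-\infty\leq J\leq M$.

Now impose a deadline $\sigma\in\T$ on the maximizer, and denote the resulting upper value by
$$w(\sigma)=\inf_{\rho\in\T}\ \sup_{\tau\in\T,\,\tau\leq\sigma}J(\rho,\tau).$$
Thus $w(T)=\overline V$. The next lemma is the key step.

\begin{lemma}\label{deadline}
Let $\rho,\sigma\in\T$ and $b\in\mathbb R$, with $w(\sigma)>b$. There is a stopping time $\sigma'\leq\sigma$ such that
$$\sigma'\leq\rho\ \text{ on }\{\sigma'<\sigma\},\qquad J(\rho,\sigma')>b,\qquad w(\sigma')>b.$$
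\end{lemma}

\begin{proof}
Fix $0<\delta<w(\sigma)-b$, and choose a stopping time $\sigma'\leq\sigma$ with
\begin{equation}\label{best}
J(\rho,\sigma')\geq\sup_{\tau\leq\sigma}J(\rho,\tau)-\delta\geq w(\sigma)-\delta>b.
\end{equation}
Resetting $\sigma'$ to $\sigma$ on $\{\sigma'>\rho\}$ is a pasting at $\rho$ that leaves $R(\rho,\sigma')$ unchanged. So we may assume that $\sigma'\leq\rho$ on $\{\sigma'<\sigma\}$. It now suffices to show that $w(\sigma)\leq w(\sigma')+\delta$.

To do so, we let the minimizer follow an arbitrary $\pi\in\T$ until $\sigma'$, and then switch to $\rho$. For a stopping time $\tau\leq\sigma$, put $C=\{\sigma'\leq\pi,\ \sigma'<\tau\}$ and define, by pasting at $\sigma'$,
$$\hat\pi=\begin{cases}\rho&\text{on }\{\sigma'\leq\pi\wedge\rho\},\\ \pi&\text{elsewhere},\end{cases}
\qquad
\hat\tau=\begin{cases}\tau&\text{on }C,\\ \sigma'&\text{elsewhere}.\end{cases}$$
We claim that
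\begin{equation}\label{exchange}
R(\hat\pi,\tau)+R(\rho,\sigma')=R(\pi,\tau\wedge\sigma')+R(\rho,\hat\tau).
\end{equation}
On $C$ we have $\sigma'<\sigma$, hence $\sigma'\leq\pi\wedge\rho$. There $(\hat\pi,\tau)=(\rho,\hat\tau)$, and the other two terms both equal $V^1(\sigma')$. Off $C$ we have $\hat\tau=\sigma'$, and either $\hat\pi=\pi<\sigma'$ or $\tau\leq\sigma'\leq\pi\wedge\hat\pi$. In both cases $R(\hat\pi,\tau)=R(\pi,\tau\wedge\sigma')$. This proves \eqref{exchange}.

Since $\hat\tau\leq\sigma$ and $J(\rho,\sigma')$ is finite, \eqref{best} and \eqref{exchange} yield
$$J(\hat\pi,\tau)\leq J(\pi,\tau\wedge\sigma')+\delta.$$
The time $\hat\pi$ does not depend on $\tau$. Taking the supremum over $\tau\leq\sigma$, and then the infimum over $\pi$, we get $w(\sigma)\leq w(\sigma')+\delta$.
\end{proof}

\begin{lemma}\label{value}
$\overline V\leq\underline V$.
\end{lemma}

\begin{proof}
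Suppose that $\underline V<a<b<\overline V$, and start from $\sigma_0=T$. Given $\sigma_n$ with $w(\sigma_n)>b$, use $\underline V<a$ to choose $\rho_n\in\T$ with $J(\rho_n,\sigma_n)<a$. Let $\sigma_{n+1}$ be the time that Lemma \ref{deadline} provides for $(\rho_n,\sigma_n)$, and put
$$\theta_n=\sigma_{n+1}\vee(\rho_n\wedge\sigma_n).$$
Then $\sigma_{n+1}\leq\theta_n\leq\sigma_n$, and
\begin{equation}\label{step}
R(\rho_n,\sigma_{n+1})+V^1(\theta_n)\leq R(\rho_n,\sigma_n)+V^1(\sigma_{n+1}).
\end{equation}
Indeed, the two sides agree on $\{\sigma_{n+1}=\sigma_n\}$. On the complement $\sigma_{n+1}\leq\rho_n$, so $R(\rho_n,\sigma_{n+1})=V^1(\sigma_{n+1})$ and $\theta_n=\rho_n\wedge\sigma_n$, and \eqref{order} applies.

The same two cases show that $|V^1(\sigma_{n+1})|\leq|V^1(\sigma_n)|+|R(\rho_n,\sigma_{n+1})|$. Since $V^1(T)=U(T,T)$ and $J(\rho_n,\sigma_{n+1})>b$, every $V^1(\sigma_n)$ is integrable, by induction. Taking expectations in \eqref{step}, we obtain
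\begin{equation}\label{gap}
\E[V^1(\theta_n)]+b-a<\E[V^1(\sigma_{n+1})].
\end{equation}
By \eqref{inf}, there is then some $\pi_n\in\T_{\theta_n}\subset\T_{\sigma_{n+1}}$ with
$$\E[U(\pi_n,\theta_n)]+b-a<\E[V^1(\sigma_{n+1})]\leq\E[U(\pi_n,\sigma_{n+1})].$$
But $(\theta_n)$ and $(\sigma_n)$ decrease to the same limit, which is a stopping time because the filtration is right continuous. So URCE gives $\E[U(\pi_n,\sigma_{n+1})-U(\pi_n,\theta_n)]\to0$, a contradiction.
\end{proof}

It remains to return to strategies. The strategy in the next proof, and the way \eqref{typeII} is used, come from the proofs of \cite[Lemmas 3.3 and 3.4]{BZ}.

\begin{lemma}\label{strategies}
$\max(\overline A,\underline B)\leq\overline V$ and $\min(\underline A,\overline B)\geq\underline V$.
\end{lemma}

\begin{proof}
Take a real $c>\overline V$, and fix $\rho\in\T$ with $J(\rho,\cdot)<c$ on $\T$. For $\tau\in\T$ write $D=\{\tau<\rho\}$. Since $V^1(T)=V^2(T)$,
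\begin{equation}\label{start}
\E[V^1(\tau)1_D+V^2(\rho)1_{D^c}]=J(\rho,\tau1_D+T1_{D^c})<c.
\end{equation}
By \eqref{inf}, we can choose $\rho_\tau\in\T_{\tau+}$ so that the left side stays below $c$ when $V^1(\tau)$ is replaced by $U(\rho_\tau,\tau)$. Pasting at $\tau$, set
$$\Rho(\tau)=\rho_\tau1_D+\rho1_{D^c}.$$
Then $\Rho\in\bT^i$. Indeed, on $\{\rho\leq\tau_1\wedge\tau_2\}$ we have $\Rho(\tau_1)=\Rho(\tau_2)=\rho$. On the complement, each $\Rho(\tau_j)$ either equals $\rho$ or exceeds $\tau_j$, and so exceeds $\tau_1\wedge\tau_2$.

Suppose that $\tau'\in\T$ satisfies $\tau'=\tau$ on $D$ and $\tau'\geq\rho$ on $D^c$. As $D^c\in\F_\rho$, the definition of $V^2$ and the choice of $\rho_\tau$ give
\begin{equation}\label{guarantee}
\E[U(\Rho(\tau),\tau')]=\E[U(\rho_\tau,\tau)1_D+U(\rho,\tau'\vee\rho)1_{D^c}]<c.
\end{equation}
The choice $\tau'=\tau$ shows that $\overline A\leq c$.

Next let $\Tau\in\bT^{ii}$, and take $\tau=\Tau(\rho)$, $\rho'=\Rho(\tau)$ and $\tau'=\Tau(\rho')$. By \eqref{typeII},
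$$\tau=\tau'<\rho\wedge\rho'\quad\text{or}\quad\tau\wedge\tau'\geq\rho\wedge\rho'.$$
On $D$ we have $\tau<\rho\wedge\rho'$, so $\tau'=\tau$. On $D^c$ we have $\tau\geq\rho=\rho'$, so $\tau'\geq\rho$. Thus \eqref{guarantee} applies, and it reads $\E[U(\rho',\Tau(\rho'))]<c$. Hence $\underline B\leq c$, and the first inequality of the lemma follows.

The second inequality is trivial if $\underline V=-\infty$. Otherwise take a real $c<\underline V$, and fix $\tau\in\T$ such that
$$\E[V^2(\rho)1_{\{\rho<\tau\}}+V^1(\tau)1_{\{\rho\geq\tau\}}]=J(\rho,\tau)>c\quad\text{for all }\rho\in\T.$$
This is the bound \eqref{start} with the players exchanged and the inequality reversed. The same construction, using Lemma \ref{basic} for $V^2$, gives $\Tau\in\bT^i$ with $\E[U(\rho',\Tau(\rho))]>c$ whenever $\rho'=\rho$ on $\{\rho<\tau\}$ and $\rho'\geq\tau$ elsewhere. Taking $\rho'=\rho$ gives $\underline A\geq c$. For $\Rho\in\bT^{ii}$, taking $\rho=\Rho(\tau)$ and $\rho'=\Rho(\Tau(\rho))$ gives $\overline B\geq c$, as above.
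\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Lemma \ref{strategies} and the inclusion $\bT^i\subset\bT^{ii}$ give
$$\underline V\leq\underline A\leq\underline B\leq\overline V\quad\text{and}\quad\underline V\leq\overline B\leq\overline A\leq\overline V.$$
By Lemma \ref{value}, all of these inequalities are equalities.
\end{proof}

\section{Failure of Mokobodzki's condition}

The equality $\overline V=\underline V$ is deduced in \cite[Lemma 3.1]{BZ} from \cite[Theorem 3.6]{KQC}; we refer to the arXiv versions of both papers. The latter theorem has a finiteness hypothesis equivalent to Mokobodzki's condition. In the present notation, this asks for two finite nonnegative supermartingale families $H,H'$ with $V^1\leq H-H'\leq V^2$.

That condition does not follow from URCE. Let $\Omega$ be a single point, and let
$$U(s,t)=f(s\wedge t),\qquad f(0)=0,\qquad f(t)=t\sin(\pi T/t)\quad(0<t\leq T).$$
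Since $f$ is uniformly continuous, $U$ is URCE. Here $V^1=V^2=f$, and supermartingale families are nonincreasing functions. Mokobodzki's condition would therefore force $f$ to have bounded variation. This is false, because $f(t_k)=(-1)^kt_k$ at $t_k=T/(k+1/2)$ for $k\geq1$. So the appeal to \cite{KQC} does not by itself cover every $U$ allowed in Theorem \ref{main}, whereas the proof in Section 3 does.

That a Dynkin game can have a value without Mokobodzki's condition is well known. Lepeltier and Maingueneau \cite{LM} proved this for ordered, bounded, right continuous payoff processes, using the general theory of processes. A recent treatment through reflected backward equations, in a Brownian filtration, is given in \cite{KR}. Lemmas \ref{deadline} and \ref{value} give an elementary proof of a statement of this kind for families. Up to \eqref{gap}, their proofs apply unchanged to any families $V^1\leq V^2$ such that each $V^j(\sigma)$ is integrable and $\F_\sigma$-measurable, $V^j(\sigma_1)=V^j(\sigma_2)$ on $\{\sigma_1=\sigma_2\}$, and $\sup_\sigma\E[V^2(\sigma)]<\infty$. If moreover $\E[V^1(\sigma_n)]\to\E[V^1(\sigma)]$ whenever $\sigma_n\searrow\sigma$, then \eqref{gap} cannot hold for all $n$, and the Dynkin game has a value.

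\end{document}
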